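# On High-order Tracking in Non-differentiable Time-varying Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how accurately the minimizer of a time-varying, strongly convex, Lipschitz cost can be tracked from a few exact subgradients per sample. The cost need not be differentiable in the decision variable or in time. If the solution trajectory has a bounded $p$-th derivative, then in any fixed dimension one subgradient per sample gives an error floor $O(h^{p/2})$, where $h$ is the sampling period. We determine the best floor of deterministic methods, up to a factor $K^p$ with $K$ absolute, for every $p$, every dimension $n\ge2$, and every budget of fewer than $n$ subgradients per sample. For bandlimited trajectories the floor is exponentially small in $1/h$. An explicit variant recovers from kinks, and on semialgebraic problems its error decays faster than every power of $h$ away from finitely many times.

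## I. INTRODUCTION

Many estimation and control tasks require following the solution $x^*(t)$ of

$$
\min_{x\in X} f(x;t),\qquad t\ge0, \tag{1}
$$

where $X\subset\mathbb R^n$ is convex and compact, and $f(\cdot;t)$ is $m$-strongly convex but not differentiable. The problem is sampled at times $t_k=kh$, and little work can be done on each sample. The figure of merit is the asymptotic tracking error, or *error floor*.

Simonetto and Leus [1] gave two answers when the minimizer moves at bounded speed. Their bound for the running subgradient method is $O(h^{1/3})$ once the stepsize is tuned. Their running ADMM reaches $O(h)$, but needs a splitting of the cost, a rank condition, and slowly varying multipliers; see also [2]. Higher orders have come from prediction-correction methods. These reach $O(h^2)$ to $O(h^4)$ for smooth costs [3], and extend to a smooth cost plus a term with a tractable proximal map [4], [5]. They rely on derivatives of the smooth part in space and time; see the survey [6]. Lower bounds for smooth costs and bounded speed are given in [7].

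We show that high-order tracking needs no regularity of the cost beyond strong convexity and bounded subgradients. Smoothness of the trajectory is enough. Let subgradients be bounded by $C$, and put $R=C/m$. Suppose that $\|x^{*(p)}(t)\|\le M$, put $\sigma=Mh^p$, and allow $N$ subgradients per sample. Define

$$
\Phi_0=\frac R{\sqrt N},\qquad
\Phi_1=\Big(\frac{R^{2p}\sigma}{N^p}\Big)^{\frac1{2p+1}},\qquad
\Phi_2=\Big(\frac{R\sigma}{\sqrt n}\Big(\frac{np}{N}\Big)^{p}\Big)^{\frac12}. \tag{2}
$$

Our main result, Theorem 3, is that for $1\le N<n$ the best error floor of deterministic methods equals

$$
\Phi=\min\{\Phi_0,\Phi_1,\Phi_2\} \tag{3}
$$

up to a factor $K^p$. The optimal order is therefore $h^{p/2}$ in fixed dimension, and $h^{p/(2p+1)}$ for guarantees that are independent of the dimension. To our knowledge, no floor of order higher than $h$ was known for general costs accessed through subgradients. Since trajectories of non-differentiable problems often have kinks, we also give an explicit algorithm with a guarantee that is local in time (Theorem 4).

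Several ingredients come from other areas. The exponent $p/(2p+1)$ is familiar from online nonparametric estimation [8]. Cutting planes with small cumulative error for a *fixed* hidden point are studied in [9], [10]. We borrow from contextual search the ideas of reweighting a log-concave density [11] and of skipping ellipsoid updates in thin directions [12]. Obtaining high-order and exponential accuracy from coarse feedback parallels one-bit quantization [13], [14].

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\Pi_Y$ is the projection onto $Y$, and $(s)_+=\max\{s,0\}$. We write $z_k=x^*(t_k)$ and $\Delta z_k=z_{k+1}-z_k$. A *polynomial* has degree less than $p$ and values in $\mathbb R^n$, unless stated otherwise. The letter $K$ denotes absolute constants.

## II. PROBLEM FORMULATION AND CORE IDEAS

*Assumption 1:* (Smooth trajectory) For an integer $p\ge1$ and a constant $\sigma>0$, we have $\|\Delta^pz_k\|\le\sigma$ for all $k$.

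For $p=1$ this is the drift assumption of [1]. It holds with $\sigma=Mh^p$ when $\|x^{*(p)}\|\le M$.

*Assumption 2:* (Strong convexity and boundedness) For every $t$, the function $f(x;t)-\frac m2\|x\|^2$ is convex, and the subgradients of $f(\cdot;t)$ at points of $X$ have norm at most $C$.

These two conditions cannot hold together on all of $\mathbb R^n$, which is why $X$ is bounded. If $z$ minimizes $f(\cdot;t)$ over a closed convex set $Y\subseteq X$, they give

$$
\langle g,x-z\rangle\ge m\|x-z\|^2\qquad\text{for } x\in Y,\ g\in\partial f(x;t). \tag{4}
$$

In particular, all of $X$ is within distance $R$ of $x^*(t)$. Let $x^0\in X$ be the center of the smallest ball containing $X$. That ball has radius at most $R$.

A *method* makes $N$ successive oracle calls at each time $t_k$. A call at a point of $X$ returns the value of $f(\cdot;t_k)$ and an arbitrary subgradient. The method then outputs $\hat x_k$, and its error floor is $\limsup_k\|\hat x_k-z_k\|$. Our algorithms do not use the function values.

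We use three ideas. The first is that a subgradient gives a cut whose margin is quadratic in the error. The treatment of infeasible points below follows [15].

**Lemma 1:** Let Assumption 2 hold, and let $z$ minimize $f(\cdot;t)$ over a closed convex $Y\subseteq X$. Given $y\in\mathbb R^n$, put

$$
x=\Pi_Yy,\qquad u=\tfrac12(g/C+\nu),
$$

where $g\in\partial f(x;t)$ and $\nu=(y-x)/\|y-x\|$, with $\nu=0$ if $y=x$. Then $\|u\|\le1$ and

$$
\langle u,y-z\rangle\ge\|x-z\|^2/(2R). \tag{5}
$$

*Proof:* We have

$$
2\langle u,y-z\rangle=\langle g,x-z\rangle/C+\langle g/C+\nu,y-x\rangle+\langle\nu,x-z\rangle .
$$

The last two terms are nonnegative, and (4) bounds the first. ∎

The second idea is that accuracy on a fixed fraction of the samples is enough to extrapolate. Put $\Lambda=350^p$.

**Lemma 2:** (i) Let $\|\Delta^pv_k\|\le\sigma$ along an interval of integers. Let the polynomial $Q$ interpolate $v$ at $p$ of these integers, $k_1,\dots,k_p$. Then, on that interval,

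$$
\|v_k-Q(k)\|\le\frac{\sigma}{p!}\prod_{i=1}^p|k-k_i|.
$$

(ii) Let $G\subseteq\{1,\dots,L\}$ with $|G|\ge L/16\ge p$, and put $a=\lfloor|G|/p\rfloor$. Call the elements of $G$ of ranks $a,2a,\dots,pa$ its *nodes*. A polynomial of norm at most $\epsilon$ at the nodes has norm at most $\Lambda\epsilon$ on $[1,2L]$.

*Proof:* (i) If an integer $s\in(k_0,k_p)$ is missing from $k_0<\dots<k_p$, the divided differences satisfy

$$
(k_p-k_0)\,v[k_0,\dots,k_p]=(s-k_0)\,v[k_0,\dots,k_{p-1},s]+(k_p-s)\,v[s,k_1,\dots,k_p].
$$

By induction on $k_p-k_0$, every divided difference of order $p$ is a convex combination of the vectors $\Delta^pv_k/p!$. Newton's remainder formula gives the claim.

(ii) The nodes satisfy $|k_i-k_l|\ge a|i-l|$, and $a\ge L/(32p)$. On $[1,2L]$, the absolute values of the Lagrange basis functions therefore sum to at most

$$
\sum_{i=1}^p\frac{(2L/a)^{p-1}}{(i-1)!\,(p-i)!}=\frac{(4L/a)^{p-1}}{(p-1)!}\le\frac{(128p)^{p-1}}{(p-1)!}\le(128e)^p\le\Lambda. \qquad ∎
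$$

The third idea is to apply the cuts to whole trajectories. We divide time into blocks. Within a block, the samples are numbered $k=1,\dots,L$ and the calls $j=1,\dots,NL$. Call $j$ belongs to sample $k(j)=\lceil j/N\rceil$.

Each block starts with a polynomial prediction $P$ and a radius $D$. A sequence $w=(w_1,\dots,w_L)$ is *admissible* if $\|w_k-P(k)\|\le D$ and $\|\Delta^pw_k\|\le\sigma$ wherever these are defined. A *rule* proposes points $y_j$, and after each proposal receives a vector $u_j$ of norm at most one. The *margins* of $w$ are

$$
\ell_j(w)=\langle u_j,\,y_j-w_{k(j)}\rangle .
$$

The rule has *resolution* $\gamma$ if, whatever vectors it receives, every admissible $w$ with nonnegative margins has at least $NL/16$ margins not exceeding $\gamma$.

> **Algorithm 1** (Block prediction-correction)
>
> Choose a rule, a final radius $D_\star>0$, and a nondecreasing block length $L(D)\ge16p$. Start with $P\equiv x^0$ and $D=\max\{R,D_\star\}$. In each block:
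>
> 1. Output $\hat x_k=\Pi_XP(k)$ at sample $k$.
> 2. At call $j$, take $y_j$ from the rule. Compute $x_j,u_j$ as in Lemma 1, with $Y=\{x\in X:\|x-P(k(j))\|\le D\}$.
> 3. At the end of the block, find an admissible $w$ with $\ell_j(w)\ge\|x_j-w_{k(j)}\|^2/(2R)$ for all $j$. This is a convex feasibility problem.
> 4. Use the polynomial through the last $p$ terms of $w$ as the next prediction. Replace $D$ by $\max\{D/2,D_\star\}$.

**Lemma 3:** Let Assumptions 1 and 2 hold, and put $\delta_L=\sigma(2L)^p/p!$. Suppose that for every $D\ge D_\star$ the rule has a resolution $\gamma$ with

$$
\Lambda\sqrt{8R\gamma}+2\delta_L\le D/2. \tag{6}
$$

Then $z$ is admissible in every block. After finitely many blocks, every output has error at most $D_\star$, and every queried point has error at most $2D_\star$.

*Proof:* The claim holds in the first block. Suppose it holds in the current one. By Lemma 1, $z$ satisfies the constraints of step 3, so that step is feasible.

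Let $w$ be the sequence found, and put $v=w-z$. The midpoint $(w+z)/2$ is admissible, and

$$
\ell_j\Big(\frac{w+z}2\Big)\ge\frac{\|x_j-w_{k(j)}\|^2+\|x_j-z_{k(j)}\|^2}{4R}\ge\frac{\|v_{k(j)}\|^2}{8R}.
$$

Hence $\|v_k\|\le\sqrt{8R\gamma}$ on a set $G$ of at least $L/16$ samples.

Extend $w$ up to $k=2L$ by the new prediction. Then $\|\Delta^pv\|\le2\sigma$ on both blocks. Interpolate $v$ at the nodes of $G$. By Lemma 2, $\|v_k\|$ is at most the left side of (6) for all $k\le2L$. The next block is no longer than the current one, so the induction continues. ∎

It remains to build rules of fine resolution.

## III. A DIMENSION-FREE FLOOR

The first rule runs the subgradient method on the deviation from the prediction:

$$
y_j=P(k(j))+s_j,\qquad s_1=0,\qquad s_{j+1}=\Pi_{\{\|s\|\le D\}}(s_j-\alpha u_j), \tag{7}
$$

with $\alpha=5pD/\sqrt{NL}$.

**Theorem 1:** Let Assumptions 1 and 2 hold, and suppose that $\zeta:=(\Phi_0/\sigma)^{2/(2p+1)}\ge1$. With rule (7), $L=16p\lceil\zeta\rceil$, and $D_\star=K^p\Phi_1$ for a large enough absolute $K$, Algorithm 1 has error floor at most $K^p\Phi_1$.

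*Proof:* We have $\Phi_1=\sigma\zeta^p=R/\sqrt{N\zeta}$. Therefore

$$
\delta_L\le(64e)^p\Phi_1,\qquad R/\sqrt{NL}\le\Phi_1 .
$$

For large $K$, this gives $\delta_L\le D/8$ whenever $D\ge D_\star$.

Let $w$ be admissible, and put $v_k=w_k-P(k)$. We first bound the path length $V=\sum_k\|\Delta v_k\|$. Let $Q$ interpolate $v$ at $1,\dots,p$. Lemma 2(i) at order $p-1$ gives

$$
\|\Delta(v-Q)_k\|\le\sigma L^{p-1}/(p-1)!,
$$

which is immediate if $p=1$. So $v-Q$ has path length at most $\delta_L\le D$, and $\|Q(k)\|\le2D$.

The values of $Q$ lie in a subspace of dimension at most $p$. Each coordinate in an orthonormal basis of that subspace has at most $p$ monotone runs. Thus $Q$ has path length at most $4p^2D$, and $V\le5p^2D$.

We now use the dynamic regret argument of [16]. Each step of (7) satisfies

$$
2\alpha\ell_j(w)\le\|s_j-v_{k(j)}\|^2-\|s_{j+1}-v_{k(j)}\|^2+\alpha^2 .
$$

Replacing $v_k$ by $v_{k+1}$ changes a squared distance by at most $4D\|\Delta v_k\|$. Summing gives

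$$
\sum_j\ell_j(w)\le\frac{D^2+4DV+\alpha^2NL}{2\alpha}\le5pD\sqrt{NL}.
$$

If the margins are nonnegative, at least half of them are at most $\gamma=10pD/\sqrt{NL}$. Finally,

$$
\Lambda\sqrt{8R\gamma}\le\Lambda\sqrt{80p\Phi_1D}\le D/4\qquad\text{when } D\ge1280p\Lambda^2\Phi_1 .
$$

Thus (6) holds, and Lemma 3 applies. ∎

For $p=N=1$, Theorem 1 recovers the order $h^{1/3}$ of [1]. Its exponent stays below $1/2$ however smooth the trajectory is. The next rule removes this limit.

## IV. FLOORS OF ARBITRARY ORDER

We place a Gaussian weight on deviations from the prediction, propose its mean, and discount the deviations that a cut contradicts. The Gaussian is only a weight function, and the method is deterministic. Set

$$
b=\frac{32np}N,\qquad B=\sigma b^p,\qquad \gamma=\frac{8B}{\sqrt n},\qquad
\lambda=\log\Big(e+\frac{D^2}{B^2}\Big),\qquad L=\lceil b\lambda\rceil. \tag{8}
$$

Regard $\Delta^p$ as an $(L-p)\times L$ matrix, and put

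$$
T=(\Delta^p)^{\mathsf T}\Delta^p,\qquad \Gamma=\frac{16}N\big(D^{-2}I+\sigma^{-2}T\big)^{-1}.
$$

Let $\pi_1$ be the law of $V=(V_1,\dots,V_L)\in(\mathbb R^n)^L$ whose $n$ coordinate sequences are independent $\mathcal N(0,\Gamma)$ vectors. The rule is

$$
\begin{aligned}
y_j&=P(k(j))+\mathbb E_{\pi_j}V_{k(j)},\\
S_j(V)&=\gamma^{-1}\langle u_j,\,y_j-P(k(j))-V_{k(j)}\rangle,\\
\pi_{j+1}(dV)&\propto\exp\!\big(-(1-S_j(V))_+^2\big)\,\pi_j(dV).
\end{aligned} \tag{9}
$$

**Theorem 2:** Let Assumptions 1 and 2 hold, and let $N\le n$. For a large enough absolute $K$, put

$$
D_\star=K^p\big(\Phi_2+\sigma(np/N)^p\big).
$$

Then Algorithm 1 with (8)–(9) has error floor at most $D_\star$.

*Proof:* Since $N\le n$, we have $L\ge32p$. To show that the rule has resolution $\gamma$, fix the vectors $y_j,u_j$ produced in a block. We bound from both sides the quantity

$$
Z=\mathbb E_{\pi_1}\exp\Big(-\sum_j(1-S_j(V))_+^2\Big).
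$$

*Upper bound.* Each $\pi_j$ is log-concave. Under $\pi_j$, the variable $S_j$ is therefore log-concave, and it has mean zero. Grünbaum's inequality says that such a variable is nonpositive with probability at least $1/e$ [17]. Each normalizing constant in (9) is thus at most $1-e^{-1}(1-e^{-1})<e^{-1/4}$. Their product is $Z$, so

$$
Z\le e^{-NL/4}. \tag{10}
$$

*Lower bound.* Let $w$ be admissible with nonnegative margins, and let $J$ of these be at most $\gamma$. Put $v_k=w_k-P(k)$ and $\xi_j(V)=\langle u_j,V_{k(j)}\rangle/\gamma$. Since $S_j(V)=\ell_j(w)/\gamma-\xi_j(V-v)$,

$$
\sum_j(1-S_j(V))_+^2\le2J+2\sum_j\xi_j(V-v)^2 .
$$

The squared norm of $v$ in the inverse covariance of $\pi_1$ is

$$
|v|^2=\frac N{16}\Big(\sum_k\frac{\|v_k\|^2}{D^2}+\sum_k\frac{\|\Delta^pv_k\|^2}{\sigma^2}\Big)\le\frac{NL}8 .
$$

For any even function $F\ge0$, we have $\mathbb E_{\pi_1}F(V-v)\ge e^{-|v|^2/2}\,\mathbb E_{\pi_1}F(V)$. This follows by shifting the Gaussian, symmetrizing, and using $\cosh\ge1$. Hence

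$$
Z\ge e^{-2J-NL/16}\ \mathbb E_{\pi_1}\exp\Big(-2\sum_j\xi_j(V)^2\Big). \tag{11}
$$

The last expectation equals $(\det H)^{-1/2}$ for a positive definite matrix $H$, as in regret bounds for Bayesian methods [18]. Group the variables by their spatial coordinate $i$. The diagonal blocks of $H$ are then $I+4\gamma^{-2}\Gamma^{1/2}U_i\Gamma^{1/2}$, where $U_i$ is diagonal with $k$-th entry $\sum_{j:k(j)=k}u_{j,i}^2$.

We have $\sum_iU_i\preceq NI$. Fischer's determinant inequality and the concavity of $\log\det$ give

$$
\log\det H\le n\log\det\Big(I+\frac{4N}{n\gamma^2}\Gamma\Big)=n\sum_{\tau}\chi(\tau).
$$

Here $\tau$ runs over the eigenvalues of $T$, and

$$
\chi(\tau)=\log\Big(1+\frac{B^{-2}}{D^{-2}+\tau/\sigma^2}\Big)\le\min\Big\{\lambda,\ \log\Big(1+\frac1{b^{2p}\tau}\Big)\Big\}.
$$

Adding the $p$ cyclic differences to the rows of $\Delta^p$ changes $T$ by a positive semidefinite matrix of rank at most $p$. The result is circulant, with eigenvalues

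$$
(2\sin(\pi l/L))^{2p}\ge\big(4\min\{l,L-l\}/L\big)^{2p},\qquad l=0,\dots,L-1 .
$$

Since $\chi$ is nonnegative and decreasing, eigenvalue interlacing gives

$$
\sum_\tau\chi(\tau)\le(p+1)\lambda+2\sum_{l\ge1}\log\Big(1+\Big(\frac L{4bl}\Big)^{2p}\Big)\le2p\lambda+\frac{\pi pL}{2b}.
$$

The last step uses $\int_0^\infty\log(1+s^{-2p})\,ds=\pi/\sin(\pi/2p)\le\pi p$. By (8), it follows that

$$
\log\det H\le\frac{NL}{16}+\frac{\pi NL}{64}\le\frac{NL}8 .
$$

So (11) gives $Z\ge e^{-2J-NL/8}$. Comparison with (10) yields $J\ge NL/16$, which is the required resolution.

*Contraction.* For $D\ge B$, the inequalities $L\le2b\lambda$ and $s^p/p!\le e^s$ give

$$
\delta_L\le16^pB\,\frac{(\lambda/4)^p}{p!}\le16^pBe^{\lambda/4}\le16^p\sqrt{2BD}.
$$

Thus (6) holds whenever

$$
D\ge\max\big\{128\cdot256^pB,\ 4\Lambda\sqrt{8R\gamma}\big\}.
$$

By (2) and (8), this threshold is at most $D_\star$. Lemma 3 completes the proof. ∎

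With $\sigma=Mh^p$ and all other parameters fixed, the floor is $O(h^{p/2})$, with no logarithmic loss. Theorem 2 counts oracle calls only, since (9) requires means of log-concave densities. Section VI gives a cheaper algorithm.

## V. OPTIMALITY

The lower bound hides one coordinate of the minimizer behind the others. The oracle resists in the manner of [19]. The difficulty is that the trajectory must remain very smooth while it evades every query. We build it from bandlimited pulses whose onset is abrupt compared with their bandwidth.

We use two classical facts [20]. If an entire function of exponential type at most $\omega$ is bounded by $A$ on the real line, then it is bounded by $Ae^{\omega|\operatorname{Im}s|}$ at every complex $s$. Moreover, its $p$-th derivative is bounded by $A\omega^p$ on the real line (Bernstein's inequality).

**Lemma 4:** Let $X$ be the ball of radius $R/8$ about the origin. Let $q\ge1$ be an integer with $d:=qN<n$, let $\kappa\ge1$, and let

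$$
0<\gamma\le Re^{-6\kappa}/(54d). \tag{12}
$$

For every deterministic method there is a jointly continuous cost, satisfying Assumption 2, on which the error floor is at least $r:=\sqrt{R\gamma/24}$. Its trajectory is entire of exponential type at most $4/(\kappa qh)$. On the real line, the trajectory stays in $X$ and within $\gamma\sqrt d\,e^{6\kappa}$ of a fixed point.

*Proof:* *The pulse.* With $\operatorname{sinc}s=(\sin s)/s$, define

$$
W(s)=\operatorname{sinc}^4\sqrt{s^2/\kappa^2-2s}.
$$

Since sinc is even, $W$ is entire, of exponential type at most $4/\kappa$. It is nonnegative on the real line, symmetric about $\kappa^2$, and has $W(0)=1$.

For $s<0$ we have $W(s)\le\min\{1,1/(4s^2)\}$. On $[0,2\kappa^2]$ we have $W\le e^{4\kappa}$. Consequently, for $s\ge0$,

$$
\sum_{l\ge1}W(-l)\le\frac12,\qquad\sum_{l\ge0}W(-s-l)\le\frac32, \tag{13}
$$

and for all real $s$,

$$
\sum_{l\in\mathbb Z}W(s+l)\le3+(2\kappa^2+1)e^{4\kappa}\le e^{6\kappa}. \tag{14}
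$$

*The answers.* Split the first $d$ coordinates into $q$ groups of size $N$. Let $I_k$ be group number $k\bmod q$. At sample $k$ we shall choose a vector $a_k$ with entries $\pm1$ on $I_k$ and zero elsewhere. Put

$$
c_k=\gamma\sum_{0\le l<k}W\Big(\frac{k-l}q\Big)a_l,\qquad
G_k(x)=\frac C2\max_{i\in I_k}\{-a_{k,i}(x_i-c_{k,i})\}+m\|x-c_k\|^2 .
$$

Suppose the method queries $x$. Among the indices of $I_k$ whose signs are still free, take one that maximizes $|x_i-c_{k,i}|$. Fix its sign so that $-a_{k,i}(x_i-c_{k,i})\ge0$.

The maximum in $G_k(x)$ is now nonnegative. It is attained at an index already fixed, whatever the remaining signs turn out to be. Return the value and gradient of that piece of $G_k$. Running the method against these answers defines all the $a_k$ and all the outputs $\hat x_k$.

*Two trajectories.* With $e_n$ the last unit vector, let

$$
z^\pm(\tau)=\pm re_n+\gamma\sum_{l\ge0}W\Big(\frac{\tau-l}q\Big)a_l .
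$$

By (14), every coordinate of every partial sum is bounded by $\gamma e^{6\kappa}$ on the real line. The complex growth bound above and Vitali's theorem show that $z^\pm$ is entire of type at most $4/(\kappa q)$. For real $\tau$, it lies within $\gamma\sqrt d\,e^{6\kappa}$ of $\pm re_n$. By (12), $\|z^\pm(\tau)\|\le R/36+R/54<R/20$.

Write $z_k^\pm=z^\pm(k)$. From (12) and (13),

$$
a_{k,i}(z^\pm_{k,i}-c_{k,i})\ge\frac\gamma2\quad(i\in I_k),\qquad
\|z^\pm_k-c_k\|^2\le r^2+\frac94d\gamma^2\le\frac{R\gamma}{12}. \tag{15}
$$

*Two costs.* Define the $m$-strongly convex functions

$$
f_k^\pm=\max\{G_k,H_k^\pm\},\qquad H_k^\pm(x)=\frac m2\|x-z_k^\pm\|^2-\frac{C\gamma}6 .
$$

By (15),

$$
G_k(z_k^\pm)\le-\frac{C\gamma}4+\frac{C\gamma}{12}=\min H_k^\pm ,
$$

so $z_k^\pm$ minimizes $f_k^\pm$. At each point $x$ queried during sample $k$,

$$
H_k^\pm(x)\le m\|x-c_k\|^2+m\|z_k^\pm-c_k\|^2-\frac{C\gamma}6<m\|x-c_k\|^2\le G_k(x).
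$$

The answers are therefore valid for both signs.

If $\|x-z_k^\pm\|\le R/5$, then (12) and (15) give $\|x-c_k\|\le R/4$. At such points, the subgradients of $f_k^\pm$ have norm at most $C$.

For $t=(k+s)h$ with $0\le s\le1$, put $x'=x-z^\pm(t/h)$ and

$$
f^\pm(x;t)=(1-s)f_k^\pm(z_k^\pm+x')+sf_{k+1}^\pm(z_{k+1}^\pm+x').
$$

This cost is jointly continuous and has minimizer $z^\pm(t/h)$. It satisfies Assumption 2 because $\|x'\|\le R/5$ on $X$.

The two trajectories are always $2r$ apart, and the method gives the same outputs on both. On one of them its floor is at least $r$. ∎

Let $\mathcal E$ be the minimax floor. It is the supremum over sets $X\subset\mathbb R^n$ of the infimum, over deterministic methods, of the worst floor under Assumptions 1 and 2. Methods may know $X,m,C,p$ and $\sigma$.

**Theorem 3:** There is an absolute constant $K$ such that, for all $p\ge1$, $1\le N<n$, and $m,C,\sigma>0$,

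$$
K^{-p}\,\Phi\le\mathcal E\le K^p\,\Phi .
$$

The lower bound holds already for jointly continuous costs whose trajectory is entire and satisfies $\|x^{*(p)}\|\le\sigma/h^p$.

*Proof:* *Upper bound.* Suppose $\Phi=\Phi_0$. Solve each sample from scratch, by projected subgradient steps of size $1/(m(j+1))$. By (4),

$$
\|x_{j+1}-z_k\|^2\le\frac{j-1}{j+1}\|x_j-z_k\|^2+\frac{R^2}{(j+1)^2}.
$$

Induction gives $\|x_j-z_k\|^2\le R^2/j$, which suffices.

Suppose $\Phi=\Phi_1<\Phi_0$. Then $\zeta>1$, and Theorem 1 applies.

In the remaining case, $\Phi=\Phi_2<\Phi_1$. With $s=n^{p+1/2}\sigma/(RN^p)$, we have

$$
\Phi_1=\frac R{\sqrt n}\,s^{1/(2p+1)},\qquad\Phi_2=\frac R{\sqrt n}\,(p^ps)^{1/2}.
$$

Hence $p^ps<1$, and $\sigma(np/N)^p=(p^ps)^{1/2}\Phi_2\le\Phi_2$. Theorem 2 gives the claim.

*Lower bound.* Put $\bar\sigma=\sigma/N^p$. Apply Lemma 4 with $\kappa=p$ and

$$
\gamma=\frac{(4e^6)^{-p}}{54}\min\Big\{\frac Rd,\ p^pd^{p-1/2}\bar\sigma\Big\}.
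$$

Condition (12) holds. Bernstein's inequality, applied in each direction, gives

$$
h^p\|x^{*(p)}\|\le\gamma\sqrt d\,e^{6p}\Big(\frac4{pq}\Big)^p\le\sigma .
$$

So for every positive multiple $d<n$ of $N$,

$$
\mathcal E^2\ge K^{-p}\min\big\{R^2/d,\ p^pd^{p-1/2}R\bar\sigma\big\}. \tag{16}
$$

Let $d_*=(R/\bar\sigma)^{2/(2p+1)}$, so that $\Phi_1^2=R^2/d_*=d_*^{p-1/2}R\bar\sigma$. If $d_*<N$, take $d=N$. The minimum in (16) is then $\Phi_0^2$.

Otherwise, take the largest multiple $d$ of $N$ not exceeding $\min\{d_*,n-1\}$. Then $d\ge\frac12\min\{d_*,n\}$, and the minimum in (16) is at least $2^{-p}\min\{\Phi_1,\Phi_2\}^2$. ∎

The three terms of (3) correspond to solving from scratch, to subgradient tracking, and to cutting in the space of trajectories. In the last two regimes, $N$ subgradients per sample are worth the same as sampling $N$ times faster. For $p=N=1$ and $\sigma\le R$, the floor of the running subgradient method of [1] has the best order among deterministic methods precisely when $n$ is at least of order $(R/\sigma)^{2/3}$.

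The lower bound does not cover randomized methods or budgets $N\ge n$. We have made no attempt to optimize $K$.

## VI. TRAJECTORIES WITH KINKS

Assumption 1 with $p\ge2$ is restrictive when the active structure changes, for instance when a coefficient leaves the support of a sparse solution. We now give an algorithm whose accuracy depends only on two consecutive blocks. It uses $N=1$, and needs neither integrals nor a feasibility solver.

Choose $p\ge1$ and a tolerance $\delta\in(0,R]$. Put $d=np$ and $\beta=1/(4d)$. Let $L$ be the least positive integer with

$$
L\ge32d^2\log\big(3R\sqrt{pL}/\delta\big),\qquad\text{so that}\qquad L=O\big(d^2\log(2dR/\delta)\big). \tag{17}
$$

Let $\phi(k)\in\mathbb R^p$ list a basis of the scalar polynomials of degree less than $p$, orthonormal for the uniform probability measure on $\{1,\dots,L\}$. We identify $n\times p$ matrices with vectors in $\mathbb R^d$.

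> **Algorithm 2** (Ellipsoid prediction)
>
> Start with $P\equiv x^0$. At the beginning of each block, set $\Theta=0$ and $S=9R^2I_d$. For $k=1,\dots,L$:
>
> 1. Output $\hat x_k=\Pi_XP(k)$.
> 2. Put $y_k=x^0+\Theta\phi(k)$. Compute $x_k,u_k$ as in Lemma 1, with $Y=X$.
> 3. Put $a=u_k\phi(k)^{\mathsf T}\in\mathbb R^d$ and $\omega=\sqrt{a^{\mathsf T}Sa}$. If $\omega\le8d\delta$, mark the sample. Otherwise update
>
> $$\Theta\leftarrow\Theta-\frac{\beta(1-\beta)}{2(1+\beta)}\frac{Sa}\omega,\qquad S\leftarrow\Big(1+\frac{5\beta^2}4\Big)\Big(S-\frac\beta{1+\beta}\frac{Saa^{\mathsf T}S}{\omega^2}\Big).$$
>
> If at least $L/2$ samples are marked, let the next prediction interpolate the points $x_k$ at the nodes of the marked set. Otherwise let it be $x^0$.

Each sample costs one subgradient, two projections onto $X$, and $O(n^2p^2)$ amortized arithmetic operations.

**Theorem 4:** Let Assumption 2 hold. Suppose that, on two consecutive blocks, $z_k$ is within $\delta$ of one polynomial of degree less than $p$. Then throughout the second block, Algorithm 2 satisfies

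$$
\|\hat x_k-z_k\|\le7\Lambda\sqrt{npR\delta}. \tag{18}
$$

Nothing is required of the trajectory at other times.

*Proof:* Write the polynomial as $Q(k)=x^0+\Theta_*\phi(k)$. Orthonormality gives $\|\Theta_*\|\le R+\delta\le2R$ and $\|\phi(k)\|\le\sqrt{pL}$ for $k\le L$. Let $\mathcal B$ be the ball of radius $\rho=\delta/\sqrt{pL}$ about $\Theta_*$.

We claim that, during the first block, the ellipsoid with center $\Theta$ and shape matrix $S$ contains $\mathcal B$. This is true initially. At an unmarked sample, (5) gives $\langle a,\Theta_*-\Theta\rangle\le\delta$. Hence

$$
\langle a,\Theta'-\Theta\rangle\le2\delta<\beta\omega\qquad\text{for all }\Theta'\in\mathcal B .
$$

Choose coordinates $\theta=(\theta_1,\theta_\perp)$ in which the ellipsoid is the unit ball and $\theta_1=\langle a,\Theta'-\Theta\rangle/\omega$. On $\mathcal B$ we have $-1\le\theta_1\le\beta$, so

$$
\|\theta\|^2+\beta(\theta_1+1)(\theta_1-\beta)\le1 .
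$$

Completing the square gives

$$
(1+\beta)\Big(\theta_1+\frac{\beta(1-\beta)}{2(1+\beta)}\Big)^2+\|\theta_\perp\|^2\le1+\frac{5\beta^2}4 .
$$

This is the updated ellipsoid, which proves the claim.

Each update changes $\log\det S$ by

$$
d\log(1+5\beta^2/4)-\log(1+\beta)\le-1/(8d).
$$

Since $\det S\ge\rho^{2d}$, there are at most $16d^2\log(3R/\rho)\le L/2$ updates. So at least half of the samples are marked.

At a marked sample, $\langle u_k,y_k-z_k\rangle\le\omega+\delta\le9d\delta$. By (5), $\|x_k-z_k\|\le\sqrt{18dR\delta}$. Apply Lemma 2(ii) to the difference between the new prediction and $Q$. The error on the second block is then at most $\Lambda(\sqrt{18dR\delta}+\delta)+\delta$, which implies (18). ∎

Suppose, for example, that $\|x^{*(p)}\|\le M$ between breakpoints, at which the trajectory may even jump. Fix $n,p,R,M$ and let $h\to0$. Take $\delta=A(h\log(1/h))^p$ with $A\ge1$. By (17), $L=O(\log(1/h))$, with a constant independent of $A$. For large $A$, the Taylor remainder $M(2Lh)^p/p!$ is therefore at most $\delta$. The error is then

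$$
O\big((h\log(1/h))^{p/2}\big),
$$

except during the first block and during $O(\log(1/h))$ samples per breakpoint.

## VII. EXAMPLES

### A. Bandlimited trajectories

Call a trajectory *$\Omega$-bandlimited* if it extends to an entire function of exponential type at most $\Omega$ that maps the real line into $X$. Finite sums of sinusoids with frequencies at most $\Omega$ and values in $X$ are examples. The relevant oversampling ratio is $\varrho=N/(n\Omega h)$.

**Corollary 1:** Let $1\le N<n$ and $\varrho\ge1$. Under Assumption 2, the deterministic minimax floor $\mathcal E_\Omega$ for $\Omega$-bandlimited trajectories satisfies

$$
\frac R{36\sqrt n}\,e^{-24\varrho}\le\mathcal E_\Omega\le3R\,e^{-c\varrho},
$$

where $c>0$ is absolute.

*Proof:* By Bernstein's inequality, Assumption 1 holds for every $p$ with $\sigma=R(\Omega h)^p$. Theorem 3 bounds the floor by $R(K^2p/\varrho)^{p/2}$. The choice $p=\lfloor\varrho/(eK)^2\rfloor$ gives the bound $Re^{-p}$. If this $p$ is zero, output $x^0$ instead.

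For the lower bound, use Lemma 4 with $q=\lfloor(n-1)/N\rfloor$, $\kappa=4/(q\Omega h)$, and equality in (12). Here $4\varrho\le\kappa\le8\varrho$. ∎

### B. Time-varying $\ell_1$ regularization and semialgebraic costs

Algorithm 2 can be run without knowing any bound on the derivatives of the trajectory, or where its kinks are.

**Corollary 2:** Let Assumption 2 hold, and fix $a\in(0,1/3)$. Run Algorithm 2 with $p=\lceil h^{-a}\rceil$, and with $\delta$ chosen so that the right side of (18) equals $Re^{-p}$. Let $J\subset(0,\infty)$ be a compact set near which $x^*$ is real analytic. Then, for all sufficiently small $h$,

$$
\|\hat x_k-x^*(t_k)\|\le R\exp(-h^{-a})\qquad\text{whenever } t_k\in J. \tag{19}
$$

If $X$ and $f$ are semialgebraic, this applies to every compact $J\subset(0,\infty)$ that avoids a fixed finite set of times.

*Proof:* Our choice gives $\delta\ge RK^{-p}/n$. For fixed $n$, (17) then gives $L=O(p^3)$, so $Lh\to0$.

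By Cauchy's estimates, there are $A,\rho>0$ such that $\|x^{*(p)}\|\le Ap!\,\rho^{-p}$ near $J$, for every $p$. Take $t_k\in J$. For small $h$, the Taylor polynomial at $t_k$ approximates $x^*$ on the block of $t_k$ and the preceding block to within $A(2Lh/\rho)^p\le\delta$. Theorem 4 gives (19).

If $X$ and $f$ are semialgebraic, then so is $x^*$, because its graph is defined by a first-order formula in these data. A semialgebraic function of one variable is analytic outside a finite set [21]. ∎

The last argument also holds for globally subanalytic data on a bounded time interval [21]. In particular, it covers

$$
f(x;t)=\|A(t)x-b(t)\|^2+\frac m2\|x\|^2+\mu(t)\|Fx\|_1
$$

on a box, where $A$, $b$ and $\mu\ge0$ are analytic near a compact time interval. The matrix $F$ is arbitrary. Neither the row rank condition nor the multiplier drift condition of [1] is needed.

### C. Time-varying constraints

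Suppose that $x^*(t)$ minimizes $f(\cdot;t)$ over a nonempty closed convex set $X(t)\subseteq X$, which is revealed at time $t$. Keep Assumption 2 on $X$, and replace both projections in Algorithm 2 by projections onto $X(t_k)$.

Lemma 1 applies with $Y=X(t_k)$, and the proof of Theorem 4 is unchanged. Every output is feasible, and (18) and (19) hold under the same conditions on the trajectory. The semialgebraic conclusion holds when the graph of $t\mapsto X(t)$ is semialgebraic as well. No constraint qualification is required.
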